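# Near-Optimal Multi-Objective Submodular Maximization over Matroids: $O(m)$ Extra Elements Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust and fair subset selection ask for one feasible set that is good for each of $m$ monotone submodular objectives. Under a matroid constraint, the optimal ratio $1-1/e-\varepsilon$ is achievable for constant $m$. For unrestricted $m$, no positive ratio is achievable unless the constraint is relaxed.

We give a polynomial-time swapping algorithm that attains $1-1/e-\varepsilon$ for every matroid and every $m$, using an independent set plus $O(m/\sqrt\varepsilon)$ extra elements. The ratio and the linear dependence on $m$ are both optimal. If every circuit has at least $\Gamma$ elements, we obtain $1-1/e-O((m/\Gamma)^{2/3})$ with no extra elements.

The best bound we know how to derive from earlier work has an additional factor $\log m$ and is quadratic in $1/\varepsilon$. We also prove that black-box rounding of the multilinear relaxation needs $\Omega(m/\varepsilon)$ extra elements, so it cannot match our guarantee.

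# 1 Introduction

Let $\mathcal M$ be a matroid on an $n$-element set $N$, with rank function $r$ and rank $k$. Let $f_1,\dots,f_m:2^N\to\mathbb R_{\ge0}$ be monotone submodular functions with $f_i(\emptyset)=0$. We study the problem

$$\max_{S\text{ independent}}\ \min_{i\in[m]} f_i(S), \tag{1.1}$$

where $m$ is part of the input. Problem (1.1) contains hitting set, so it is NP-hard to approximate within any factor [16]. We therefore allow the output to be slightly infeasible, and measure infeasibility by the *excess*

$$\operatorname{ex}(S):=|S|-r(S).$$

This is the least number of elements whose deletion makes $S$ independent. We ask how much excess an efficient algorithm needs in order to do as well for $m$ objectives as for one, and when it needs none.

## 1.1 Motivations

**Robust experimental design.** The value of a set of observations often depends on unknown parameters. One objective per candidate parameter gives Problem (1.1) [16]. Limits on the number of observations per site or per time slot form a partition matroid, and the excess counts the observations made over quota.

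**Group fairness.** In fair influence maximization, $f_i$ is the benefit to group $i$ [19]. Nested quotas on the seeds form a laminar matroid.

**Replacing a lottery by one decision.** A standard way around the hardness of (1.1) is to output a distribution over feasible sets [9]. This protects each objective only in expectation. Our guarantee holds for a single set and is measured against the best such distribution.

## 1.2 Notations, Assumptions and Main Results

We use value oracles for the $f_i$ and an independence oracle for $\mathcal M$. We write $f(e\mid A)=f(A+e)-f(A)$ and $z(A)=\sum_{e\in A}z_e$. The indicator vector of $A$ is $\mathbf 1_A$.

Call targets $V_1,\dots,V_m>0$ *attainable* if some random independent set $O$ satisfies $\mathbb E f_i(O)\ge V_i$ for all $i$. The algorithm is not given $O$.

**Theorem 1.1.** *Given attainable targets and $\varepsilon\in(0,1)$, each of the following can be computed in time polynomial in the input size and $1/\varepsilon$.*

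*(a) With high probability, a set $S$ such that*
$$f_i(S)\ge(1-1/e-\varepsilon)V_i\ \text{ for all } i,\qquad \operatorname{ex}(S)\le(2m+1)\big(3\lceil\sqrt{6/\varepsilon}\,\rceil+2\big).$$

*(b) Deterministically, a set $S$ such that $f_i(S)\ge(1/2-\varepsilon)V_i$ for all $i$ and $\operatorname{ex}(S)\le4m+2$.*

The excess can be removed when the matroid has no short circuits.

**Theorem 1.2.** *Given attainable targets and $\Gamma\le n+1$ such that every circuit has at least $\Gamma$ elements, a polynomial-time algorithm finds, with high probability, an independent set $S$ with*
$$f_i(S)\ge\big(1-1/e-O((m/\Gamma)^{2/3})\big)V_i\quad\text{for all } i.$$

*Remark 1.3.* These theorems apply to (1.1) by guessing its value. A positive optimum lies in $[f_i(\{e\}),\,nf_i(\{e\})]$ for some $i$ and $e$. One tries geometric grids in these intervals and keeps the best output that meets the excess bound.

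*Remark 1.4.* Any positive ratio requires excess $\Omega(m)$, and the ratio $1-1/e$ cannot be improved (Proposition 5.1). So for every fixed ratio in $(0,1-1/e)$, the excess needed is $\Theta(m)$. We do not claim that the dependence on $\varepsilon$ is optimal.

## 1.3 Overview of Techniques

The usual approach optimizes the multilinear extensions of the $f_i$ and then rounds. Theorem 5.2 shows that the rounding step alone can cost $\Omega(m/\varepsilon)$ extra elements. We instead maintain a vector $z$ that is *almost integral throughout*: between rounds it has at most $2m+1$ fractional coordinates, which we call the *window*.

We evaluate $z$ by Lovász extensions. These are convex, so preserving one linear function per objective preserves all $m$ values. This lets us shrink the window without loss. Progress comes from swaps of tiny weight, selected by a no-regret rule so that all objectives benefit.

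The difficulty is that the Lovász extension values swaps pessimistically. It credits an insertion as if the whole window were present, and charges a deletion as if the whole window were absent. We compensate by slowly raising all window coordinates. The resulting excess is proportional to the size of the window.

To pass from $1/2$ to $1-1/e$, we evaluate a set after retaining each element with a probability $T$ that grows from $0$ to $1$. Since the value of the window may drop abruptly as $T$ grows, we make $T$ random with spread about $1/R$. The compensation then costs $O(mR)$ elements. Concavity in $T$ lets us remove the spread at the end while losing only its variance, $O(1/R^2)$. This gives the square root in Theorem 1.1.

## 1.4 Related Work

| paper | constraint | condition | excess | ratio |
|---|---|---|---|---|
| Chekuri–Vondrák–Zenklusen [8] | matroid | $m=O(1)$ | $0$ | $1-1/e-\varepsilon$ |
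| Udwani [20] | cardinality | $m=o(k/\log^3k)$ | $0$ | $1-1/e-o(1)$ |
| Spaeh–Miyauchi [18] | cardinality | $k\ge\Omega(m\log m/\varepsilon^3)$ | $0$ | $1-1/e-\varepsilon$ |
| Anari et al. [2] | matroid | none | $O(k\log\frac m\varepsilon)$ | $1-\varepsilon$ |
| Bajpai et al. [3] with [8] | matroid | none | $O(\frac m{\varepsilon^2}\log\frac m\varepsilon\log\frac1\varepsilon)$ | $1-1/e-\varepsilon$ |
| **Theorem 1.1(a)** | matroid | none | $O(m/\sqrt\varepsilon)$ | $1-1/e-\varepsilon$ |
| **Theorem 1.1(b)** | matroid | none | $4m+2$ | $1/2-\varepsilon$ |
| **Theorem 1.2** | matroid | $\Gamma\ge\Omega(m/\varepsilon^{3/2})$ | $0$ | $1-1/e-\varepsilon$ |

Table 1: Polynomial-time algorithms for Problem (1.1). A cardinality constraint has $\Gamma=k+1$.

Krause et al. [16] introduced the cardinality version of the problem. The matroid algorithm of [8] enumerates the elements of large marginal value, which takes time exponential in $m$. Udwani [20] avoided this enumeration for cardinality constraints, and raised the question of avoiding it for general matroids. Theorem 1.2 does so whenever $m=o(\Gamma)$. Theorem 1.1 does so for all matroids, with the least possible order of excess in $m$.

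Anari et al. [2] output a union of $O(\log(m/\varepsilon))$ independent sets. Their ratio is better than ours, but their excess grows with the rank. The closest additive guarantee is the rounding lemma of Bajpai, Chekuri and Kulkarni [3, Lemma 3.1]. It is stated for independent rounding under a cost constraint, and the table entry results from substituting the swap rounding of [8].

Our proof uses several known ideas.

- Keeping few variables fractional while new ones arrive goes back to Bárány and Grinberg [4]. The sparsity of vertices of matroid polytopes with few side constraints is from Grandoni et al. [15].
- Averaging over a retention probability underlies the local search of Filmus and Ward [13]. Swapping while that probability grows appears, for one objective, in the Poisson process of Ganz-Rozenman et al. [14].
- Choosing swaps through a regret-minimization game, with an averaging argument to certify a good swap, is due to Allen-Zhu, Li, Singh and Wang [1]. We play the game with Blackwell's rule [6].
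- Section 4 uses the upper barrier of Batson, Spielman and Srivastava [5].

# 2 Swapping with Few Fractional Coordinates

We first normalize the instance. If $f_i(\{e\})\ge V_i$ for some $e$, we add $e$ to the output and discard objective $i$. This costs at most one unit of excess and reduces $m$ by one, so it preserves the bounds of Theorem 1.1. After rescaling, we may assume that $m\ge1$, $V_i=1$ and $f_i(\{e\})\le1$. In particular, $f_i\le n$.

A *schedule* with step $\gamma\in(0,1)$ consists of probability measures $\mu_0,\dots,\mu_J$ on $[0,1]$ with positive means, and numbers $\rho_1,\dots,\rho_J\ge0$. Writing $\mathbb E_j$ for expectation over $T\sim\mu_j$, we require for every $j\ge1$:

**(S1)** $\mathbb E_j\varphi(T)-\mathbb E_{j-1}\varphi(T)\ge\gamma\,\mathbb E_j[T\varphi'(T)]$ for every polynomial $\varphi$ that is nondecreasing and concave on $[0,1]$ and has $\varphi(0)=0$.

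**(S2)** $\mu_{j-1}\le(1+\rho_j)\mu_j$ as measures on $(0,1]$.

Define
$$t_j=\mathbb E_jT,\qquad c_j=\mathbb E_jT^2/t_j\in[t_j,1],\qquad \kappa_j=\gamma+\rho_j,$$
and the discount factors
$$d_{0,j}=(1-\gamma)^{J-j},\qquad d_{i,j}=\prod_{l=j+1}^J(1-\gamma c_l)\quad(i\in[m]).$$
The *value* $\alpha$ and the *price* $\sigma$ of the schedule are
$$\alpha=\gamma\sum_{j=1}^Jd_{1,j}t_j,\qquad \sigma=\sum_{j=1}^Jd_{0,j}\kappa_j .$$

Given $\Lambda\ge1$, set
$$D=2m+1,\qquad s=\lceil n+D(\Lambda+1)+1\rceil,\qquad K=(n+1)(s+1),\qquad \delta=\gamma^2 .$$

**Theorem 2.1** (swapping). *Let $\xi\in(0,1)$, and consider a schedule with*
$$\sum_j\kappa_j\le\Lambda\qquad\text{and}\qquad\gamma\le\frac{\xi^2}{49K^2\Lambda(m+1)}. \tag{2.1}$$
*Suppose the functions $H_{i,j}$ in (2.3) below can be evaluated within $\pm\delta$. Then Algorithm 1 outputs $S$ with*
$$f_i(S)\ge\alpha-\xi\ \text{ for all } i,\qquad \operatorname{ex}(S)\le D(\sigma+1)+\xi .$$
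*Its running time and number of evaluations are polynomial in $n$, $m$, $1/\gamma$ and the bit lengths of $\gamma,t_j,c_j,\rho_j$.*

Condition (2.1) implies $\gamma K\le1$, $\gamma J\le\Lambda$, $\gamma\Lambda\le1$ and $\gamma\le1/10$. We take all estimates to be integer multiples of $\delta$.

## 2.1 Copies, Subsampling and the Lovász Extension

Round $j$ uses a fresh copy of the ground set. Let $N^*=N\times[J]$, with projection $\pi:N^*\to N$. Setting $r(A)=r(\pi(A))$ defines a matroid on $N^*$ in which copies of an element are parallel.

For $A\subseteq N^*$, let $A(T)$ retain each element of $A$ independently with probability $T$, and put
$$\varphi_{i,A}(T)=\mathbb E f_i(\pi(A(T))).$$
This is the multilinear extension of $f_i\circ\pi$ at $T\mathbf 1_A$. For fixed $T$, it is monotone and submodular in $A$. For fixed $A$, it is a nondecreasing concave polynomial on $[0,1]$ that vanishes at $0$. By multilinearity,

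$$\sum_{a\in A}\big(\varphi_{i,A}(T)-\varphi_{i,A-a}(T)\big)=T\varphi_{i,A}'(T). \tag{2.2}$$

In round $j$ we work with the monotone submodular functions

$$H_{i,j}(A)=\mathbb E_j\varphi_{i,A}(T). \tag{2.3}$$

Their marginals lie in $[0,1]$, and $H_{i,j}(A)\le f_i(\pi(A))\le n$.

The *Lovász extension* of a submodular function $H$ with $H(\emptyset)=0$ is
$$\widehat H(z)=\int_0^1H(\{e:z_e>\theta\})\,d\theta .$$
The *greedy vector* of an ordering assigns to each element its marginal with respect to its predecessors. We extend the excess to vectors by
$$\operatorname{ex}(z)=\max_A\big(z(A)-r(A)\big)\ge0.$$

**Fact 2.2** (Edmonds [11]; Cunningham [10]). *Let $z\in[0,1]^{N^*}$.*

*(a) Every greedy vector $h$ of $H$ satisfies $\langle h,z\rangle\le\widehat H(z)$. Equality holds if $z$ is nonincreasing along the ordering.*

*(b) In polynomial time one can write $z=\sum_B\beta_B\mathbf 1_B+w$, where the sum is a convex combination of at most $|\operatorname{supp}z|+1$ independent sets, $w\ge0$, and $\|w\|_1=\operatorname{ex}(z)$.*

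Conversely, if $z$ is any convex combination of independent sets plus a vector $w\ge0$, then $\operatorname{ex}(z)\le\|w\|_1$. Also, $\operatorname{ex}(z+v)\le\operatorname{ex}(z)+\|v\|_1$ for every $v$. If $z$ has support $P$ and at most $D$ fractional coordinates, then

$$|P|\le z(P)+D\le r(P)+\operatorname{ex}(z)+D. \tag{2.4}$$

The next lemma shrinks the window. Its proof is in Appendix A.1.

**Lemma 2.3** (sparsification). *Fix $j$, and let $z'\in[0,1]^{N^*}$ have at most $s+1$ nonzero coordinates. In polynomial time one can find $z''\in[0,1]^{N^*}$, supported within $\operatorname{supp}z'$ and with at most $D$ fractional coordinates, such that*
$$\operatorname{ex}(z'')\le\operatorname{ex}(z')+\delta,\qquad \widehat H_{i,j}(z'')\ge\widehat H_{i,j}(z')-2K\delta\quad\text{for all } i.$$
*The bit length of each coordinate of $z''$ is polynomial in $s$ and that of $\delta$.*

## 2.2 The Swapping Algorithm

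Round $j$ starts from a vector $z_{j-1}$ that is supported on $N\times[j-1]$ and has at most $D$ fractional coordinates. Raise to $1$ every fractional coordinate larger than $1-\kappa_j$, and call the result $z$. Let
$$I=\{e:z_e=1\},\qquad P=\operatorname{supp}z,\qquad W=P\setminus I .$$
List the window $W$ as $e_1,e_2,\dots$ in nonincreasing order of $z$. For each objective define

$$g_i(e)=\begin{cases}H_{i,j}(e\mid I-e)& e\in I,\\ H_{i,j}(e_l\mid I\cup\{e_1,\dots,e_{l-1}\})& e=e_l,\\ H_{i,j}(e\mid P)& e\notin P.\end{cases}$$

**Moves.** Decompose $z$ by Fact 2.2(b). Let $\bot$ stand for no element, with $\mathbf 1_\bot=0$. A *move* $\Delta$ is one of the following.

- A *swap* $\beta_B(\mathbf 1_b-\mathbf 1_a)$, where $a\in B\cup\{\bot\}$, $b\in(N\times\{j\})\cup\{\bot\}$, and $B-a+b$ is independent. The zero vector is a swap. We set $\operatorname{rel}(\Delta)=0$.
- A *release* $-w_a\mathbf 1_a$, where $a\in P$. We set $\operatorname{rel}(\Delta)=w_a$.

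**Payoffs.** A move has one payoff for the excess and one for each objective:

$$\begin{aligned}u_0(\Delta)&=K\operatorname{rel}(\Delta)-\operatorname{ex}(z),\\ u_i(\Delta)&=K\langle g_i,\Delta\rangle+\langle g_i,z\rangle+c_jH_{i,j}(P)-t_j .\end{aligned}\tag{2.5}$$

If $|P|\le s$, all payoffs lie in $[-2K,2K]$. Estimates of $H_{i,j}$ then give estimates $\tilde u_i$ with error at most $(4K+2s+1)\delta\le5K\delta$. The algorithm uses the discounted overestimates
$$v_{i,j}(\Delta)=d_{i,j}\big(\tilde u_i(\Delta)+5K\delta\big),\qquad i=0,\dots,m .$$

> **Algorithm 1.** Set $z_0=0$. For $j=1,\dots,J$:
> 1. Form $z$, the window $W$ and the moves as above.
> 2. Set $\lambda_i=\max\{0,\,-\sum_{l<j}v_{i,l}(\Delta_l)\}$ for $i=0,\dots,m$.
> 3. Choose a move $\Delta_j$ that maximizes $\sum_i\lambda_iv_{i,j}(\Delta)$.
> 4. Set $z'=z+\gamma K\Delta_j+\kappa_j\mathbf 1_W$.
> 5. Obtain $z_j$ from $z'$ by Lemma 2.3.
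>
> Return $S=\pi(\operatorname{supp}z_J)$.

The analysis rests on two lemmas, proved in Sections 2.3 and 2.4.

**Lemma 2.4** (progress lemma). *For any move $\Delta$, the vector $z'=z+\gamma K\Delta+\kappa_j\mathbf 1_W$ lies in $[0,1]^{N^*}$ and satisfies*

$$\widehat H_{i,j}(z')\ge(1-\gamma c_j)\widehat H_{i,j-1}(z_{j-1})+\gamma t_j+\gamma u_i(\Delta)-\gamma^2n\quad(i\in[m]), \tag{2.6}$$

$$\operatorname{ex}(z')\le(1-\gamma)\operatorname{ex}(z_{j-1})+D\kappa_j-\gamma u_0(\Delta). \tag{2.7}$$

*Moreover, $\operatorname{ex}(z')\le\operatorname{ex}(z_{j-1})+D\kappa_j$.*

**Lemma 2.5** (averaging lemma). *If $|P|\le s$, some distribution over moves satisfies $\mathbb Eu_i(\Delta)\ge0$ for all $i=0,\dots,m$.*

*Proof of Theorem 2.1.* By induction, Lemma 2.3 and the last claim of Lemma 2.4 give
$$\operatorname{ex}(z_j)\le\sum_{l\le j}(D\kappa_l+\delta)\le D\Lambda+1 .$$
Then (2.4) gives $|\operatorname{supp}z_j|\le s$. A move adds at most one element to the support, so Lemmas 2.3 and 2.5 apply in every round. There are at most $\Lambda/\gamma$ rounds, each with polynomially many moves. This proves the running time.

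Write $v_j=(v_{i,j}(\Delta_j))_{i=0}^m$, and let $u_{i,j}$ be the true payoffs of $\Delta_j$. Every move satisfies
$$d_{i,j}u_i\le v_{i,j}\le d_{i,j}u_i+10K\delta\qquad\text{and}\qquad|v_{i,j}|\le3K .$$
Lemma 2.5 and Step 3 therefore imply $\langle\lambda,v_j\rangle\ge0$.

Let $Q_j$ be the squared Euclidean norm of the positive part of $-\sum_{l\le j}v_l$. In round $j$ we have $Q_{j-1}=\|\lambda\|^2$, so
$$Q_j\le\|\lambda-v_j\|^2\le Q_{j-1}+9K^2(m+1).$$
Hence $\sum_jv_{i,j}(\Delta_j)\ge-3K\sqrt{J(m+1)}$ for every $i$. Using $\gamma J\le\Lambda$ and $10\delta\le\gamma$, we obtain

$$\gamma\sum_jd_{i,j}u_{i,j}\ge-3K\sqrt{\gamma\Lambda(m+1)}-K\gamma\Lambda\qquad(i=0,\dots,m). \tag{2.8}$$

Now unroll (2.6) and (2.7), including the errors from Lemma 2.3. In either recursion, the per-round errors add up to at most $J(\gamma^2n+2K\delta)\le3K\gamma\Lambda$. Together with (2.8), the total error is at most $7K\sqrt{\gamma\Lambda(m+1)}\le\xi$. Thus
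$$\widehat H_{i,J}(z_J)\ge\alpha-\xi,\qquad\operatorname{ex}(z_J)\le D\sigma+\xi .$$
Finally, let $P_J=\operatorname{supp}z_J$. Then $f_i(S)\ge H_{i,J}(P_J)\ge\widehat H_{i,J}(z_J)$. By (2.4), $\operatorname{ex}(S)\le|P_J|-r(P_J)\le\operatorname{ex}(z_J)+D$. $\square$

## 2.3 Progress Lemma: Proof of Lemma 2.4

We have $\gamma K\le1$, $w_a\le z_a$, and $\beta_B\le z_a$ for $a\in B$. So $z'\ge0$. Window coordinates of $z$ are at most $1-\kappa_j$, and a move increases only a coordinate where $z$ vanishes. So $z'\le1$.

**Proof of (2.7).** A swap shifts weight $\gamma K\beta_B$ from $B$ to another independent set. A release reduces $\|w\|_1$ by $\gamma Kw_a$. Hence
$$\operatorname{ex}(z')\le\operatorname{ex}(z)-\gamma K\operatorname{rel}(\Delta)+\kappa_j|W|=(1-\gamma)\operatorname{ex}(z)-\gamma u_0(\Delta)+\kappa_j|W| .$$
At most $D-|W|$ coordinates were raised to form $z$, each by less than $\kappa_j$. So $\operatorname{ex}(z)\le\operatorname{ex}(z_{j-1})+\kappa_j(D-|W|)$. Both bounds on $\operatorname{ex}(z')$ follow.

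**Proof of (2.6).** Fix $i$ and omit it from the notation. Put
$$G=g(W)=H_j(P)-H_j(I),\qquad Z=\sum_{e\in W}z_eg(e)=\widehat H_j(z)-H_j(I).$$
Then $0\le Z\le G$.

*Step 1: changing the measure.* Let
$$\omega(T)=\int_0^1\big(\varphi_{\{z>\theta\}}(T)-\varphi_I(T)\big)\,d\theta .$$
Then $\omega\ge0$, $\omega(0)=0$, and $\widehat H_l(z)=H_l(I)+\mathbb E_l\omega$ for every $l$. In particular $\mathbb E_j\omega=Z$, so (S2) gives $\mathbb E_{j-1}\omega\le Z+\rho_jG$. By (S1) and (2.2), $H_{j-1}(I)\le H_j(I)-\gamma g(I)$. Since $z\ge z_{j-1}$, we conclude that

$$\widehat H_j(z)\ge\widehat H_{j-1}(z_{j-1})+\gamma g(I)-\rho_jG. \tag{2.9}$$

*Step 2: making the move.* The move decreases at most one coordinate $a\in P$ and increases at most one coordinate $b\notin P$. Order the ground set as follows: first $I$, with $a$ last if $a\in I$; then $e_1,e_2,\dots$; then $b$; then all remaining elements.

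The vector $z$ is nonincreasing along this ordering. The corresponding greedy vector agrees with $g$ on $W\cup\{a,b\}$, which contains the support of $z'-z$. By Fact 2.2(a),

$$\widehat H_j(z')\ge\widehat H_j(z)+\gamma K\langle g,\Delta\rangle+(\gamma+\rho_j)G. \tag{2.10}$$

*Step 3: cancelling the window terms.* By (2.5),
$$K\langle g,\Delta\rangle=u(\Delta)+t_j-g(I)-Z-c_jH_j(P).$$
Since $c_j\le1$,
$$Z+c_jH_j(P)=Z+c_j(G-Z)+c_j\widehat H_j(z)\le G+c_j\widehat H_j(z).$$
Substituting into (2.10) yields
$$\widehat H_j(z')\ge(1-\gamma c_j)\widehat H_j(z)-\gamma g(I)+\rho_jG+\gamma t_j+\gamma u(\Delta).$$
Now apply (2.9). The terms in $G$ sum to $\gamma c_j\rho_jG\ge0$. The terms in $g(I)$ sum to $-\gamma^2c_jg(I)$, and submodularity gives $g(I)\le H_j(I)\le n$. This proves (2.6). $\square$

## 2.4 Averaging Lemma: Proof of Lemma 2.5

We use Brualdi's theorem [7]: for disjoint bases $B,B'$ of a matroid, there is a bijection $a\mapsto b(a)$ from $B$ to $B'$ such that every $B-a+b(a)$ is a base.

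Fix an independent set $O\subseteq N$, and let $O^*=O\times\{j\}$. This set is independent and disjoint from $P$. Add $2k$ free dummy elements to the matroid, and truncate it to rank $k$. For each $B$ in the decomposition of $z$, pad $B$ and $O^*$ with dummies to disjoint bases. Brualdi's bijection, with dummies read as $\bot$, gives $k$ swaps whose sum is $\beta_B(\mathbf 1_{O^*}-\mathbf 1_B)$.

These swaps and all the releases form a list of at most $k(s+1)+s\le K$ moves. Pad the list to length $K$ with zero swaps, and let $\Delta$ be a uniformly random entry. Then
$$K\,\mathbb E\Delta=\mathbf 1_{O^*}-z,\qquad K\,\mathbb E\operatorname{rel}(\Delta)=\|w\|_1=\operatorname{ex}(z).$$
Thus $\mathbb Eu_0=0$, and for $i\in[m]$,

$$\mathbb Eu_i=g_i(O^*)+c_jH_{i,j}(P)-t_j. \tag{2.11}$$

Every $X\subseteq N$ satisfies $\sum_{o\in O}f_i(o\mid X)\ge f_i(O)-f_i(X)$. Given $T$, a fresh copy is retained with probability $T$, independently of $P(T)$. Therefore
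$$g_i(O^*)\ge\mathbb E_j\big[T\big(f_i(O)-\varphi_{i,P}(T)\big)\big]=t_jf_i(O)-\mathbb E_j[T\varphi_{i,P}(T)].$$
By concavity, $\varphi_{i,P}(T)/T$ is nonincreasing. Its covariance with $T$ under the probability measure $T\,d\mu_j/t_j$ is therefore at most zero. This says that
$$\mathbb E_j[T\varphi_{i,P}(T)]\le c_jH_{i,j}(P).$$
So (2.11) is at least $t_j(f_i(O)-1)$. Averaging over a random $O$ that attains the targets completes the proof. $\square$

# 3 Choosing the Schedule

## 3.1 Two-Point Measures: Proof of Theorem 1.1(b)

Take $\Lambda=1+\ln(1/\varepsilon)$ and $\xi=\varepsilon/2$. Let $1/\gamma$ be the least integer for which the second condition in (2.1) holds, and set $J=\lceil\ln(1/\varepsilon)/\gamma\rceil$. Let $\mu_j$ put mass $p_j=(1-\gamma)^{J-j}$ at $1$ and the rest at $0$.

Condition (S1) reduces to $\varphi(1)\ge\varphi'(1)$, which follows from concavity. Condition (S2) holds with $\rho_j=0$. We have $t_j=p_j$, $c_j=1$, $\sum_j\kappa_j\le\Lambda$ and $\sigma\le1$. Also,
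$$\alpha=\gamma\sum_{j=1}^J(1-\gamma)^{2(J-j)}=\frac{1-(1-\gamma)^{2J}}{2-\gamma}\ge\frac{1-\varepsilon}2 .$$
The functions $H_{i,j}=p_j\,f_i\circ\pi$ can be evaluated exactly. Theorem 2.1 gives the claim, since the excess is an integer. $\square$

## 3.2 Concentrated Measures: Proof of Theorem 1.1(a)

Take $R=\lceil\sqrt{6/\varepsilon}\rceil$, $\Lambda=8R^2$ and $\xi=R^{-2}$. Let $1/\gamma$ be the least multiple of $(R+1)^2$ for which the second condition in (2.1) holds. Let $Y$ have density $Ry^{R-1}$ on $[0,1]$, so that
$$\mathbb EY=\frac R{R+1},\qquad \mathbb EY^2=\frac R{R+2},\qquad \mathbb E(1-Y)^2=\frac2{(R+1)(R+2)}.$$

**Phase 1: dilation.** Let $J_1=\lceil2\ln R/\gamma\rceil$. For $0\le j\le J_1$, let $\mu_j$ be the law of $(1-\gamma)^{J_1-j}Y$.

Condition (S1) follows from $\varphi((1-\gamma)T)\le\varphi(T)-\gamma T\varphi'(T)$. The density of $\mu_{j-1}$ is at most $(1-\gamma)^{-R}\le1+2\gamma R$ times that of $\mu_j$. So (S2) holds with $\rho_j=2\gamma R$.

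**Phase 2: concentration at 1.** Let $J_2=R/(\gamma(R+1)^2)$ and $J=J_1+J_2$. For $j=J_1+l$, let $T=Y$ with probability $p_l=1-l\gamma(R+1)$, and let $T=1$ otherwise.

Since $p_l\ge1/(R+1)$, we have $p_{l-1}/p_l\le1+\gamma(R+1)^2$. The atom at $1$ only grows, so (S2) holds with $\rho_j=\gamma(R+1)^2$.

For (S1), write $\eta=\varphi(1)-\mathbb E\varphi(Y)\ge0$. The left side of (S1) equals $\gamma(R+1)\eta$. Integration by parts gives $\mathbb E[Y\varphi'(Y)]=R\eta$. Concavity gives $\eta\ge\varphi'(1)\,\mathbb E(1-Y)$, that is, $\varphi'(1)\le(R+1)\eta$. Hence $\mathbb E_j[T\varphi'(T)]\le(R+1)\eta$, as required.

**The price.** The $\rho_j$ of Phase 2 sum to $R$. Therefore
$$\sum_j\kappa_j\le(2\ln R+1)(1+2R)+1+R\le\Lambda .$$
Since $\gamma\sum_jd_{0,j}\le1$, we also have $\sigma\le(1+2R)+R=3R+1$.

**The value.** In Phase 1, $c_j/t_j=1+1/(R(R+2))$. In Phase 2, $t_j\ge R/(R+1)$ and $\operatorname{Var}T\le\mathbb E(1-Y)^2$. So $c_j\le(1+2/R^2)t_j$ in both phases. Telescoping and using $c_j\ge t_j$,
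$$\alpha\ge\frac{\sum_j\gamma c_jd_{1,j}}{1+2/R^2}=\frac{1-\prod_j(1-\gamma c_j)}{1+2/R^2}\ge\frac{1-\exp(-\gamma\sum_jt_j)}{1+2/R^2}.$$
With $x=1/(R+1)$, the two phases contribute
$$\gamma\sum_jt_j\ge(1-x)(1-R^{-2})+x(1-x)^2\ge1-3/R^2 .$$
It follows that $\alpha\ge1-1/e-5/R^2$.

Each $H_{i,j}(A)$ is the mean of an easily sampled variable in $[0,n]$. By Hoeffding's inequality, polynomially many fresh samples per evaluation make all estimates accurate with high probability. Theorem 2.1 then gives ratio $1-1/e-6/R^2\ge1-1/e-\varepsilon$ and integer excess at most $D(3R+2)$. $\square$

# 4 Removing the Extra Elements

**Lemma 4.1.** *Suppose every circuit has at least $\Gamma$ elements, and $\operatorname{ex}(S)=q$. In polynomial time one can find an independent $S'\subseteq S$ with $f_i(S')\ge\big(1-2(m+q)/\Gamma\big)f_i(S)$ for all $i$.*

Theorem 1.2 is trivial for $m\ge\Gamma$. Otherwise, apply Theorem 1.1(a) with $\varepsilon=(m/\Gamma)^{2/3}$ and then Lemma 4.1. Here $q=O(m^{2/3}\Gamma^{1/3})$, so both losses are $O((m/\Gamma)^{2/3})$.

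*Proof of Lemma 4.1.* Let $w_i$ be a greedy vector of $f_i$ on $S$, divided by $f_i(S)$. Set $w_i=0$ if $f_i(S)=0$. Then $w_i(S)\le1$, and Fact 2.2(a) gives
$$f_i(S\setminus X)\ge(1-w_i(X))f_i(S)\qquad\text{for all } X\subseteq S.$$
We grow $X$ from $\emptyset$, maintaining the invariant
$$p_i:=\frac{2(m+|X|)}\Gamma-w_i(X)>0\ \text{ for all } i,\qquad\sum_i\frac1{p_i}\le\frac\Gamma2 .$$
It holds for $X=\emptyset$.

Suppose $S\setminus X$ contains a circuit $C$. Put $p_i'=p_i+2/\Gamma$ and
$$E=\sum_i\Big(\frac1{p_i}-\frac1{p_i'}\Big)\ge\frac2\Gamma\sum_i\frac1{p_i'^2}.$$
For $a\in C$, let $x_a=\sum_iw_i(a)/p_i'$ and $y_a=\sum_iw_i(a)/p_i'^2$. Then
$$\sum_{a\in C}(x_a+y_a/E)\le\Gamma/2+\Gamma/2\le|C| .$$
So some $a\in C$ has $x_a+y_a/E\le1$. This forces $x_a<1$, because $x_a>0$ implies $y_a>0$.

Add $a$ to $X$. The new gaps satisfy $p_i'-w_i(a)\ge(1-x_a)p_i'>0$, and
$$\sum_i\frac1{p_i'-w_i(a)}\le\sum_i\frac1{p_i'}+\frac{y_a}{1-x_a}\le\sum_i\frac1{p_i'}+E=\sum_i\frac1{p_i}.$$
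The invariant is preserved, and $\operatorname{ex}(S\setminus X)$ drops by one. After $q$ steps, $S\setminus X$ is independent and $w_i(X)<2(m+q)/\Gamma$. $\square$

# 5 Lower Bounds

## 5.1 The Excess and the Ratio

**Proposition 5.1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. The following hold for randomized polynomial-time algorithms, even for uniform matroids and for targets attained by a single independent set.*

*(a) For some constant $c>0$, no algorithm guarantees a positive ratio with excess at most $cm$.*

*(b) For $m=1$, no algorithm guarantees a constant ratio above $1-1/e$ with constant excess.*

*Proof.* (a) By [17] and the PCP theorem, there is $c>0$ for which it is NP-hard to distinguish bounded-degree graphs with $m$ edges and a vertex cover of size $k$ from those with no cover of size $k+cm$. Take the uniform matroid of rank $k$ on the vertices. For each edge $e$, take the objective $\min\{1,|S\cap e|\}$ with target $1$. An output with positive ratio and excess at most $cm$ is a vertex cover of size at most $k+cm$.

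(b) For every $\eta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover everything from those in which no $k$ sets cover a $1-1/e+\eta$ fraction [12]. Given $k+q$ sets, repeatedly deleting the least useful one leaves $k$ sets with at least a $k/(k+q)$ fraction of the coverage. For constant $q$, this fraction tends to $1$ as $k$ grows. Instances with bounded $k$ can be solved by enumeration. $\square$

## 5.2 A Barrier for Rounding

Let $F_i$ denote the multilinear extension of $f_i$. The next result needs no complexity assumption.

**Theorem 5.2.** *For every $m\ge3$ and every sufficiently small $\varepsilon>0$, there are a partition matroid, a point $x$ in its polytope, and monotone submodular $f_1,\dots,f_m$ with the following property. Every $S$ with $f_i(S)\ge(1-\varepsilon)F_i(x)$ for all $i$ has $\operatorname{ex}(S)=\Omega(m/\varepsilon)$.*

The construction uses $k$ parts of size two. Two linear objectives force the solution to be nearly balanced. A third objective rewards parts that are used twice, but only near balance. Independent sampling gains $\Omega(\sqrt k)$ from this reward, and a nearly feasible set does not. The details are in Appendix A.2.

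# 6 Concluding Remarks and Open Questions

For every fixed ratio below $1-1/e$, serving $m$ submodular objectives over a matroid costs $\Theta(m)$ extra elements. Two questions remain.

**Dependence on the accuracy.** Theorem 1.1(b) approaches $1/2$ with an excess that does not depend on $\varepsilon$. We do not know whether $1-1/e$ can be approached in the same way. Theorem 5.2 rules out only black-box rounding.

**Running time.** Our algorithm takes very small steps and solves a linear program in each round, so its running time is a polynomial of high degree. A practical version would need a cheaper way to maintain the window.

# Appendix A Missing Proofs

## A.1 Proof of Lemma 2.3

Order $P'=\operatorname{supp}z'$ by nonincreasing $z'$. Let $h_i$ be the corresponding greedy vector of $H_{i,j}$, and let $\tilde h_i$ be its estimate, so $\|\tilde h_i-h_i\|_\infty\le2\delta$. Round $\operatorname{ex}(z')$ up to a multiple $q$ of $\delta$. Round $\langle\tilde h_i,z'\rangle$ down to a multiple $b_i$ of $\delta$. The polytope
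$$\big\{x\in[0,1]^{P'}:\ x(A)\le r(A)+q\ \ \forall A\subseteq P',\quad\langle\tilde h_i,x\rangle\ge b_i\ \ \forall i\big\}$$
contains $z'$. Submodular minimization provides a separation oracle, so the ellipsoid method finds a vertex $z''$ in polynomial time. The rounding of the data gives the bound on its bit length.

Clearly $\operatorname{ex}(z'')\le q\le\operatorname{ex}(z')+\delta$. By Fact 2.2(a),
$$\widehat H_{i,j}(z'')-\widehat H_{i,j}(z')\ge\langle h_i,z''-z'\rangle\ge-\delta-2\delta(s+1)\ge-2K\delta .$$

It remains to bound the set $U$ of fractional coordinates. Call $A$ *tight* if $z''(A)=r(A)+q$. Tight sets maximize the supermodular function $z''(A)-r(A)$, so they are closed under union and intersection.

Take a maximal chain $A_1\subset\dots\subset A_p$ of tight sets, with $p=0$ if there are none. Its *blocks* are $A_1$ and the differences $A_l\setminus A_{l-1}$. Every tight set $A$ lies between $A_1$ and $A_p$. It is also a union of blocks, because $A_{l-1}\cup(A\cap A_l)$ is tight and must equal $A_{l-1}$ or $A_l$.

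Suppose $p'$ blocks meet $U$. If $|U|>p'+m$, some nonzero vector supported on $U$ is orthogonal to every block indicator and every $\tilde h_i$. We could then perturb $z''$ in both directions, which is impossible at a vertex. So $|U|\le p'+m$.

Every block other than $A_1$ has an integer sum. If it meets $U$, it therefore contains at least two elements of $U$. So $|U|\ge2p'-1$. The two bounds give $|U|\le2m+1$. $\square$

## A.2 Proof of Theorem 5.2

It suffices to prove $\operatorname{ex}(S)=\Omega(1/\varepsilon)$ for $m=3$. The general case follows by taking a direct sum of $\lfloor m/3\rfloor$ copies and repeating objectives as needed.

**Two smooth functions.** Let $\psi:\mathbb R^2\to\mathbb R$ be smooth and compactly supported, with $\psi(\zeta)=(\zeta_1-\zeta_2)^2/2$ near the origin. Put
$$\Phi(\zeta)=-\sqrt{1+(\zeta_1+\zeta_2)^2}+\theta\,\psi(\zeta).$$
Fix $\theta\in(0,1/4]$ small enough that all second partial derivatives of $\Phi$ are negative everywhere. At the origin, $\Phi_{11}=\Phi_{22}=-1+\theta$ and $\Phi_{12}=-1-\theta$.

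Choose a ball $\mathcal U$ centered at the origin on which $\Phi_{11},\Phi_{22}\le-1/2$ and $\Phi_{12}\le-1-\theta/2$. Choose a smooth $\chi:\mathbb R^2\to[0,1]$ with $\chi(0)=1$, supported in the concentric ball of half the radius. Let $C\ge1$ bound the absolute values of all partial derivatives of $\Phi$ and $\chi$ of orders one to three. Let $L$ be a sufficiently large constant.

**The instance.** For even $k$, take parts $\{a_1,b_1\},\dots,\{a_k,b_k\}$ of capacity one, and let $x\equiv1/2$. The excess of $S$ is the number of parts contained in $S$. Let $f_1(S)$ and $f_2(S)$ count the $a$-elements and the $b$-elements of $S$. Define
$$\ell=L\sqrt k,\qquad\zeta(S)=\big(f_1(S)-k/2,\ f_2(S)-k/2\big)/\ell,$$
$$f_3(S)=3C|S|+\ell\,\Phi(\zeta(S))+\frac{\operatorname{ex}(S)\,\chi(\zeta(S))}\ell-\ell\,\Phi(\zeta(\emptyset)).$$

**Monotonicity.** Adding an element changes the second term by at most $C$, and the third by at most $C/L^2+1/\ell\le2C$. So all marginals of $f_3$ lie in $[0,6C]$.

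**Submodularity.** Fix distinct $e,e'\notin S$, and consider $\ell$ times the second difference of $f_3$ with respect to them.

The $\Phi$ term contributes an average of a second partial derivative over points within $2/\ell$ of $\zeta(S)$. This contribution is negative. The derivative is $\Phi_{12}$ if one element is an $a$-element and the other a $b$-element.

The $\chi$ term contributes zero unless one of the four evaluation points lies in $\operatorname{supp}\chi$. In that case all relevant points lie in $\mathcal U$. By the product rule for differences, the contribution is at most
$$C/L^2+2C/\ell+\iota\le\theta/2+\iota,$$
where $\iota=1$ if $\{e,e'\}$ is a part and $\iota=0$ otherwise. By the choice of $\mathcal U$, the total is at most zero in every case.

**The fractional value.** Call a base *balanced* if $f_1=f_2=k/2$. All balanced bases have the same value $f^\circ$ under $f_3$.

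Let $S$ be a uniformly random subset. Then $\mathbb E|S|=k$ and $\mathbb E\operatorname{ex}(S)=k/4$. The coordinates of $\zeta(S)$ are independent, with mean zero, variance $1/(4L^2)$ and third absolute moment $O(L^{-3})$. Taylor's theorem and the bound $1-\chi(\zeta)\le C\|\zeta\|_1$ give
$$\mathbb E\Phi(\zeta)=\Phi(0)-\frac{1-\theta}{4L^2}+O(L^{-3}),\qquad\frac{\mathbb E[\operatorname{ex}(S)\chi(\zeta)]}{\ell^2}\ge\frac1{4L^2}-\frac C{L^3}.$$
For large $L$, it follows that $F_3(x)\ge f^\circ+c\sqrt k$, where $c=\theta/(8L)$. Also $F_3(x)\le6Ck$.

**Integral solutions.** Suppose $S$ has excess $q$ and satisfies $f_i(S)\ge(1-\varepsilon)F_i(x)$ for $i=1,2,3$. Deleting $q$ elements leaves an independent set with at least $(1-\varepsilon)k/2-q$ elements of each type. Deleting at most $q+\varepsilon k/2$ more leaves at most $k/2$ of each type, hence a subset of a balanced base. Therefore
$$f^\circ+c\sqrt k-6C\varepsilon k\le f_3(S)\le f^\circ+6C(2q+\varepsilon k/2).$$
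This gives $12Cq\ge c\sqrt k-9C\varepsilon k$. Take the largest even $k$ with $\sqrt k\le c/(18C\varepsilon)$. Then $q\ge c\sqrt k/(24C)=\Omega(1/\varepsilon)$. $\square$
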